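\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\R{\mathbb{R}}
\def\1{\mathbf{1}}
\def\Var{\operatorname{Var}}
\def\kl{D_{\operatorname{KL}}}

\title{Sharp thresholds and limiting risk for detecting weighted hidden cliques}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the weighted hidden clique problem, the edges of the complete graph on $n$ vertices carry independent weights with law $P$, and one tests whether the weights inside an unknown set of $k$ vertices have law $Q$ instead. Chatterjee et al.\ bounded the critical value of $k$ in terms of the Kullback--Leibler divergence $D$ from above and the $\chi^2$-divergence from below, and asked whether the transition is always sharp. We answer this for every pair $Q\ll P$, $Q\ne P$. A sharp threshold exists if and only if $Q(\log\frac{dQ}{dP}>u)=o(u^{-2})$, and it is then located at $2\log n/D$. When the $\chi^2$-divergence is finite, we find the exact error exponent above the threshold, the exact asymptotics of the total variation distance below it, and a Gaussian limit for the risk in a window of bounded width. For power-law tails we also find the limiting risk. In that case the transition can be coarse, and can occur far below $\log n$ although $D$ is finite.
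\end{abstract}

\section{Introduction}
A clique planted in an Erd\H{o}s--R\'enyi graph of constant density $p$ becomes detectable abruptly, when its size crosses $2\log_{1/p}n$. Chatterjee, Huang, Karmakar, Vinay Kumar, Lugosi, Malhotra, Mandal and Tarafdar \cite{source} studied a weighted version of this problem. Under the null hypothesis, all edges of the complete graph on $n$ vertices have independent weights with law $P$. Under the alternative, the edges inside a random set of $k$ vertices have law $Q$.

Write $D=\kl(Q\|P)$ and $\chi^2=\chi^2(Q\|P)$. Their main result \cite[Theorem 3.4]{source} assumes $\chi^2<\infty$. To leading order, it says that the minimal risk tends
\begin{equation}\label{eq:old}
\text{to $0$ if }\ k\ge\frac{(2+\epsilon)\log n}{D},\qquad\text{and to $1$ if }\ k\le\frac{(2-\epsilon)\log n}{\log(1+\chi^2)}.
\end{equation}
By Jensen's inequality, the two denominators agree only when $dQ/dP$ is $Q$-almost surely constant, which is the unweighted problem. For a Gaussian mean shift they differ by a factor of two. The first open question in \cite{source} asks which bound is tight, whether the transition is always sharp, and which divergence governs it.

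We settle this question and determine the risk itself, in two settings.
\begin{itemize}
\item \textbf{Finite $\chi^2$-divergence.} The threshold is $2\log n/D$. We compute the exponential rate at which the risk vanishes above it, and the exact rate at which the risk approaches $1$ below it. We also locate the transition up to an additive constant and find the limiting risk inside the critical window.
\item \textbf{General distributions.} We give a necessary and sufficient condition for a sharp threshold. It is much weaker than $\chi^2<\infty$, but it does not follow from $D<\infty$. Under a mild regularity condition on the tail of the log-likelihood ratio, one formula gives the limiting risk for all $k$, whether or not the transition is sharp. For a class of heavy-tailed pairs, this risk is attained by a test that reads each edge once.
\end{itemize}

Section \ref{sec:related} discusses earlier work. The model and the results are stated in Section \ref{sec:results}, and the proofs follow in Section \ref{sec:proofs}. Section \ref{sec:conc} lists remaining questions, and the Appendix collects the standard facts that we use.

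We write $[n]=\{1,\dots,n\}$, and $E(U)$ for the set of edges with both ends in $U$. Logarithms are natural, $x\wedge y=\min(x,y)$, $x_\pm=\max(\pm x,0)$, and $\Phi$ is the standard normal distribution function.

\section{Related work}\label{sec:related}
The unweighted problem goes back to Jerrum \cite{jerrum} and Ku\v{c}era \cite{kucera}. Its statistical threshold is the clique number of the random graph, for which see Bollob\'as and Erd\H{o}s \cite{BE}.

Detection boundaries with sharp constants are known in parametric families. Arias-Castro and Verzelen \cite{ACV} treat Bernoulli weights, where the Kullback--Leibler constant already appears. Butucea and Ingster \cite{BI} treat a Gaussian submatrix with elevated mean. Both papers bound the second moment of a truncated likelihood ratio, as we do. That a part of the planted set can be more informative than the whole is known from Verzelen and Arias-Castro \cite{VAC} and from Bogerd, Castro, van der Hofstad and Verzelen \cite{BCHV}.

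For a class of general pairs, Brennan, Bresler and Huleihel \cite{BBH} find statistical and computational limits of detection without the sharp constant. Hajek, Wu and Xu \cite{HWX} show, under a regularity assumption, that the Kullback--Leibler divergence gives the sharp threshold for weak \emph{recovery} of the planted set. Hou and Liu \cite{HL} prove analogous results for sparse hidden graphs. Such results do not give lower bounds for detection.

The closest work on the value of the risk is that of Goswami and Mukherjee \cite{GM} on the Gaussian submatrix model. For submatrices of polynomial size, they find the error exponent above the boundary and the order of the total variation distance below it. For submatrices of fixed size, they show that the critical risk tends to $1/2$. The variance inequality behind our Lemma \ref{lem:lower}(b) appears there as Proposition 4.2. In the unweighted problem, Nagda and Raghavendra \cite{NR} show that the advantage of order $k^2/n$ obtained by counting edges is optimal among efficient tests, assuming the planted clique conjecture.

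Three further ideas come from other settings. Computing under the planted law, through the overlap with an independent copy of the planted set, is used by Mossel, Niles-Weed, Sohn, Sun and Zadik \cite{MNSSZ}. The variance of the log-likelihood ratio governs second-order asymptotics for simple hypotheses, as shown by Strassen \cite{strassen}. The principle that coarse thresholds have local causes is due to Friedgut \cite{friedgut}, although we do not use his theorem.

\section{Problem setting and main results}\label{sec:results}
Fix distributions $P\ne Q$ on $\R$ with $Q\ll P$. (Without absolute continuity, every $k\to\infty$ is detectable by \cite[Theorem 3.1]{source}.) We observe weights $(X_e)_{e\in E([n])}$. Under $\P_0$ they are i.i.d.\ with law $P$. For a set $S$ of $k$ vertices, let $\P_S$ be the law under which they are independent, with law $Q$ on $E(S)$ and law $P$ elsewhere. The alternative $\P_1$ is the average of $\P_S$ over all such $S$. A test $T$ has risk
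\[
R(T)=\P_0(T=1)+\P_1(T=0),
\]
and the likelihood ratio test $T^*$ minimizes it.

Let $\ell=\log(dQ/dP)$, and let $Y=\ell(X)$ with $X\sim Q$. Define
\[
D=\E Y\in(0,\infty],\qquad D(u)=\E[Y\wedge u],\qquad G(u)=\P(Y>u).
\]
Note that $\chi^2=\E e^Y-1$. Let $(Y_e)_{e\in E([k])}$ be independent copies of $Y$, and put
\[
Y(U)=\sum_{e\in E(U)}Y_e,\qquad \Sigma=Y([k]),\qquad Y_{\max}=\max_e Y_e,\qquad K=\binom k2,\qquad \Lambda=\log\binom nk .
\]
Limits are taken as $n\to\infty$, possibly along a subsequence, with $k=k_n\in\{2,\dots,n\}$ arbitrary unless stated otherwise. Error terms are therefore uniform in $k$.

\subsection{Finite $\chi^2$-divergence}
We begin under the hypothesis of \cite[Theorem 3.4]{source}. Set $V=\Var Y$ and
\[
\omega_n=\frac2D\Big(\log n-\log\log n+\log\frac{eD}{2}\Big)+1,\qquad
I(x)=\max_{0\le\lambda\le1}\big\{-\lambda x-\log\E e^{-\lambda Y}\big\}.
\]
The function $I$ is nonincreasing and $1$-Lipschitz, and it is positive on $[0,D)$.

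\begin{thm}\label{thm:chi}
Suppose that $\chi^2<\infty$, and let $\epsilon\in(0,1)$.
\begin{itemize}
\item[(a)] If $k\ge(2+\epsilon)\log n/D$, then
\[
\log R(T^*)=-(1+o(1))\binom k2\, I\Big(\frac{2\log n}{k}\Big).
\]
\item[(b)] If $k\le(2-\epsilon)\log n/D$, then
\[
1-R(T^*)=(1+o(1))\,\frac1n\binom k2\sqrt{\frac{\chi^2}{\pi}} .
\]
\item[(c)] If $V>0$, then for all $k$,
\[
R(T^*)=\Phi\Big(\frac{D\,(\omega_n-k)}{\sqrt{2V}}\Big)+o(1).
\]
\end{itemize}
\end{thm}

Thus the first bound in \eqref{eq:old} is the tight one, and $\chi^2$ enters only as a constant factor in (b). By (c), the risk falls from $0.99$ to $0.01$ while $k$ increases by a bounded amount. The case $V=0$ excluded from (c) is the unweighted problem, in which $\omega_n$ is the usual location of the clique number.

\subsection{General distributions}
We now drop the assumption on $\chi^2$. The first result needs no condition on the pair. Let
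\[
M=\max_{U\subseteq[k],\,|U|\ge2}\frac{Y(U)}{|U|},\qquad
\kappa(u)=\min\Big\{\frac1{\sqrt{G(u)}},\ \frac{u}{D(u)}\Big\},
\]
where $1/0=\infty$ and $u$ is large enough that $D(u)>0$.

\begin{thm}\label{thm:all}
\begin{itemize}
\item[(a)] For all $2\le k\le n$ and $s\ge0$,
\[
\P\big(M\le\log(n/k^2)-s\big)-e^{-s}\ \le\ R(T^*)\ \le\ \P\big(M\le\log n+s\big)+e^{-s}.
\]
\item[(b)] Fix $0<c<1$ and $C>2$. If $k/\kappa(c\log n)\to0$, then $R(T^*)\to1$. If $k/\kappa(C\log n)\to\infty$, then $R(T^*)\to0$.
\end{itemize}
\end{thm}

The two terms in $\kappa$ correspond to two kinds of evidence: a single exceptional edge, and the total log-likelihood ratio of the planted set. Their competition decides whether the transition is sharp. We call $k_n^*\to\infty$ a \emph{sharp threshold} if, for every $\epsilon>0$, the risk $R(T^*)$ tends to $1$ uniformly over $k\le(1-\epsilon)k_n^*$ and to $0$ uniformly over $k\ge(1+\epsilon)k_n^*$.

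\begin{thm}\label{thm:iff}
A sharp threshold exists if and only if
\[
\lim_{u\to\infty}u^2\,Q\Big(\log\frac{dQ}{dP}>u\Big)=0.
\]
In that case $D<\infty$, and $2\log n/D$ is a sharp threshold.
\end{thm}

To compute the limiting risk, we assume that $H(u)=G(u)+u^{-2}$ satisfies
\begin{equation}\label{eq:C}
H(u')/H(u)\to1\qquad\text{whenever $u\to\infty$ and $u'/u\to1$.}
\end{equation}
This holds for every pair that has a sharp threshold, and whenever $G$ is regularly varying. It allows $D=\infty$.

\begin{thm}\label{thm:risk}
If \eqref{eq:C} holds and $Y$ is not constant, then for all $k$,
\[
R(T^*)=\P\Big(Y_{\max}\le2\log n,\ \ \Sigma\le\log\binom nk\Big)+o(1).
\]
\end{thm}

\begin{cor}\label{cor:power}
Suppose that $Y$ is not constant.
\begin{itemize}
\item[(a)] If $u^2G(u)\to a\in[0,\infty)$, then, with $V_n=\Var(Y\mid Y\le2\log n)$,
\[
R(T^*)=\exp\Big(-\frac{ak^2}{8\log^2n}\Big)\,\Phi\Big(\frac{D\,(\omega_n-k)}{\sqrt{2V_n}}\Big)+o(1).
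\]
\item[(b)] If $u^\alpha G(u)\to a\in(0,\infty)$ for some $\alpha\in(0,2)$, then
\[
R(T^*)=\exp\Big(-\frac{ak^2}{2(2\log n)^\alpha}\Big)+o(1).
\]
The test that rejects when $\max_e\ell(X_e)>2\log n+\sqrt{\log n}$ has risk $R(T^*)+o(1)$.
\end{itemize}
\end{cor}

Taking $a=0$ in (a) shows that every sharp transition has a Gaussian profile, except in the unweighted problem. The pairs in (b) have no statistical-computational gap, and the second open question of \cite{source} asks whether such pairs exist.

All of these cases occur when $P$ is standard normal and $Q$ is Student's distribution with $\nu$ degrees of freedom. Here $\ell(x)\sim x^2/2$ as $|x|\to\infty$, so $G(u)\sim a u^{-\nu/2}$ for some $a>0$. For $\nu>4$ the threshold is sharp, although $\chi^2=\infty$. For $\nu<4$ the transition is coarse and takes place at order $(\log n)^{\nu/4}$, although $D<\infty$ when $\nu>2$. For $\nu=4$, the limiting risk decreases continuously to $e^{-a/(2D^2)}$ as $k/\log n$ increases to $2/D$, and then jumps to zero.

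\section{Proofs}\label{sec:proofs}
Throughout this section $t=\log n$. To prove a limit statement, it is enough to prove it along a further subsequence of any given subsequence. We use this freely.

\subsection{Auxiliary bounds}
Let $Z_U=\prod_{e\in E(U)}e^{\ell(X_e)}$. Then $d\P_S/d\P_0=Z_S$, and the likelihood ratio is $L=\binom nk^{-1}\sum_{|S|=k}Z_S$. A uniformly random $k$-set meets $[k]$ in a prescribed set of size $j$ with probability $w_j=\binom{n-k}{k-j}/\binom nk$. We have
\begin{equation}\label{eq:w}
w_j\le(k/n)^j,\qquad w_{k-m}\le n^me^{-\Lambda}.
\end{equation}
Integrating out the edges outside $E(S)$ gives
\begin{equation}\label{eq:cond}
\E_S\big[L\mid (X_e)_{e\in E(S)}\big]=\sum_{U\subseteq S}w_{|U|}Z_U .
\end{equation}
Let $W_S$ be the part of this sum with $|U|\ge2$. Under $\P_S$ it has the same law as
\[
W=\sum_{U\subseteq[k],\,|U|\ge2}w_{|U|}\,e^{Y(U)} .
\]
We truncate the likelihood ratio directly on this variable.

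\begin{lem}\label{lem:lower}
(a) $R(T^*)\ge\E[1/(2+W)]$.\quad (b) $R(T^*)\ge\P(W\le\delta)-\sqrt\delta/2$ for every $\delta>0$.
\end{lem}
\begin{proof}
By \eqref{eq:risk} and symmetry, $R(T^*)\ge\E_S[1/(1+L)]$. The right side of \eqref{eq:cond} is at most $1+W_S$, so (a) follows from the conditional Jensen inequality.

For (b), let $\tilde L=\binom nk^{-1}\sum_SZ_S\1\{W_S\le\delta\}$ and $\tau=\E_0\tilde L=\P(W\le\delta)$. The terms indexed by $S$ and $S'$ are independent under $\P_0$ if $|S\cap S'|\le1$. Hence
\[
\Var_0\tilde L\le\binom nk^{-2}\sum_{|S\cap S'|\ge2}\E_S\big[\1\{W_S\le\delta\}Z_{S'}\big]=\E\big[W\1\{W\le\delta\}\big]\le\delta .
\]
By \eqref{eq:risk}, $R(T^*)\ge\E_0[\tau\wedge\tilde L]=\tau-\frac12\E_0|\tilde L-\tau|\ge\tau-\sqrt\delta/2$.
\end{proof}

The next lemma combines a test on single edges with the scan test used in \cite{source}.

\begin{lem}\label{lem:upper}
(a) For $u,s\in(0,\infty]$,
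\[
R(T^*)\le n^2e^{-u}+e^{-s}+\P(Y_{\max}\le u,\ \Sigma\le\Lambda+s).
\]
(b) If $\liminf kD(t)/(2t)>1$, then $\P(\Sigma\le\Lambda+s)\to0$ for each fixed real $s$, and $R(T^*)\to0$.
\end{lem}
\begin{proof}
Reject if $\ell(X_e)>u$ for some edge, or if $Z_S>e^{\Lambda+s}$ for some $k$-set $S$. By Markov's inequality and a union bound, the first two terms in (a) bound the type I error. The third bounds the type II error.

In (b), we have $k\to\infty$ because $D(t)=o(t)$. For some $c>0$ and all large $n$, $\Lambda+s\le kt+s\le(1-c)KD(t)$. The sum $\sum_eY_e\wedge t$ is at most $\Sigma$ and has mean $KD(t)$. Its variance is $O(KtD(t))$ by \eqref{eq:v}. Chebyshev's inequality gives $\P(\Sigma\le\Lambda+s)=O(t/(KD(t)))=O(1/k)$. Now apply (a) with $u=\infty$ and let $s\to\infty$.
\end{proof}

For $b>0$, define
\[
\xi_e=Y_e\wedge b-D(b),\qquad \xi(U)=\sum_{e\in E(U)}\xi_e,\qquad v(b)=3+\E(Y\wedge b)^2,\qquad\theta=\frac{k\,v(b)}{b^2}.
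\]

\begin{lem}\label{lem:conc}
(a) With probability at least $1-8\theta$, we have $\xi(U)\le b|U|$ for all $U\subseteq[k]$.

(b) If $b\ge4\log k$, then with probability at least $1-k^{-1}\exp(2\theta\log^2k)$, we have $\sum_{e\ni i}\xi_e\ge-b$ for all $i\in[k]$.
\end{lem}
\begin{proof}
For (a), we may assume $\theta\le1/8$. If $|U|=j\ge2$, then \eqref{eq:bennett} gives $\P(\xi(U)>bj)\le(ej\,v(b)/(2b^2))^j$. There are at most $(ek/j)^j$ such sets. The failure probability is thus at most $\sum_{j\ge2}(4\theta)^j\le8\theta$.

For (b), take $\lambda=2(\log k)/b\le1/2$ and $y=Y\wedge b$. By Taylor's formula,
\[
e^{-\lambda y}\le1-\lambda y+\tfrac{\lambda^2}{2}\big(y^2+Y_-^2e^{Y_-/2}\big).
\]
Since $Y_-^2e^{Y_-/2}\le3e^{-Y}$ and $\E e^{-Y}\le1$, we get $\E e^{-\lambda\xi_e}\le e^{\lambda^2v(b)/2}$. So a given vertex fails with probability at most $\exp(-\lambda b+k\lambda^2v(b)/2)=k^{-2}\exp(2\theta\log^2k)$.
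\end{proof}

The main estimate shows that, under \eqref{eq:C}, only a single edge or the whole planted set can make $W$ large. Let
\[
F_n(s)=\P(Y_{\max}\le2t,\ \Sigma\le\Lambda+s).
\]

\begin{prop}\label{prop:main}
If \eqref{eq:C} holds, then for each fixed $s>0$,
\[
F_n(-s)-e^{-s/2}-o(1)\ \le\ R(T^*)\ \le\ F_n(s)+e^{-s}+o(1).
\]
\end{prop}
\begin{proof}
The function $H$ is positive and decreasing. By \eqref{eq:C}, there are $r,A>1$ such that $H(u/r)\le AH(u)$ for all $u\ge1$. Iterating this, with $\beta=\log_rA$,
\begin{equation}\label{eq:potter}
H(u/x)\le Ax^\beta H(u)\qquad\text{for }1\le x\le u.
\end{equation}
Condition \eqref{eq:C} also implies that
\[
\Delta(\eta):=\limsup_{u\to\infty}\frac{H((1-\eta)u)-H((1+\eta)u)}{H(u)}\longrightarrow0\qquad\text{as }\eta\downarrow0 .
\]

\emph{Step 1: reductions.} If $k$ is bounded, then $W\to0$ in probability. So $R(T^*)\to1$ by Lemma \ref{lem:lower}(b), and also $F_n(\pm s)\to1$. If $\liminf kD(t)/(2t)>1$, then $R(T^*)$ and $F_n(\pm s)$ tend to $0$ by Lemma \ref{lem:upper}(b). We may therefore assume that
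\[
k\to\infty,\qquad kD(t)/(2t)\to\gamma\in[0,1].
\]
In particular $k=O(t)$. If $k^2H(2t)\to\infty$, then $k^2H(3t)\to\infty$ by \eqref{eq:potter}, and so $KG(3t)\to\infty$. In this case $F_n(\pm s)\to0$, and $R(T^*)\to0$ by Lemma \ref{lem:upper}(a) with $u=3t$. We may thus also assume that $k^2H(2t)\le B$ for a constant $B$.

\emph{Step 2: a typical event.} Take $b=t/\log k$ and $b'=t/\log^5k$. For large $n$ we have $1\le b'\le b\le t$ and $b\ge4\log k$, and \eqref{eq:potter} gives
\[
G(b)\le G(b')\le AB(2\log^5k)^\beta k^{-2}\le k^{-7/4}.
\]
Therefore $k(D(t)-D(b))\le ktG(b)=o(t)$, so that
\begin{equation}\label{eq:gamma}
(k-1)D(b)=(2\gamma+o(1))t .
\end{equation}
By \eqref{eq:v} and $k(D(t)+1)=O(t)$,
\[
\theta\le\frac{k\big(5+b'(D(t)+1)\big)}{b^2}+kG(b')=O\Big(\frac{b't}{b^2}+k^{-3/4}\Big)=O(\log^{-3}k).
\]
Call an edge \emph{heavy} if $Y_e>b$. The expected number of heavy edges is at most $k^{1/4}$. The expected number of pairs of heavy edges with a common vertex is at most $k^3G(b)^2\le k^{-1/2}$. Let $\mathcal E$ be the event that the heavy edges form a matching of size at most $\sqrt k$ and that both conclusions of Lemma \ref{lem:conc} hold. Then $\P(\mathcal E)\to1$.

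\emph{Step 3: bounding $W$.} Fix $\eta\in(0,1/2)$, with $\eta<1-\gamma$ if $\gamma<1$. Suppose that $\mathcal E$ holds and $Y_{\max}\le2(1-\eta)t$. The error terms in this step are deterministic and uniform in $U$. A set $U$ of size $j\ge2$ contains at most $\min(j/2,\sqrt k)$ heavy edges, so
\[
Y(U)\le\binom j2D(b)+bj+2(1-\eta)t\min(j/2,\sqrt k).
\]
By \eqref{eq:gamma},
\[
\frac{Y(U)}{jt}\le\frac{\gamma j}{k}+(1-\eta)\min\Big(1,\frac{2\sqrt k}{j}\Big)+o(1)\le\max\Big(\frac{\gamma j}{k},\,1-\eta\Big)+o(1).
\]
The last inequality follows by treating $j\le k^{2/3}$ and $j>k^{2/3}$ separately. By \eqref{eq:w}, the sets with $\gamma j/k\le1-\eta$ contribute at most $\sum_{j\ge2}(k^2n^{-\eta+o(1)})^j=o(1)$ to $W$. These include all sets if $\gamma<1$, and all sets with $j\le k/2$ if $\gamma=1$.

Now let $\gamma=1$ and $j>k/2$. Put $U'=[k]\setminus U$ and $m=|U'|<k/2$. Summing $Y_e\ge D(b)+\xi_e$ over the edges that meet $U'$, we get, for large $n$,
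\begin{align*}
\Sigma-Y(U)&\ge\Big(m(k-1)-\binom m2\Big)D(b)+\sum_{i\in U'}\sum_{e\ni i}\xi_e-\xi(U')\\
&\ge\tfrac34m(k-1)D(b)-2bm\ \ge\ \tfrac43mt .
\end{align*}
By the second bound in \eqref{eq:w}, these sets contribute at most $e^{\Sigma-\Lambda}\sum_{m\ge0}(kn^{-1/3})^m$. In all cases,
\[
W\le2e^{\Sigma-\Lambda}+o(1).
\]

\emph{Step 4: conclusion.} If in addition $\Sigma\le\Lambda-s$, then $W\le4e^{-s}$ for large $n$. Lemmas \ref{lem:lower}(b) and \ref{lem:upper}(a) give
\begin{align*}
R(T^*)&\ge\P\big(Y_{\max}\le2(1-\eta)t,\ \Sigma\le\Lambda-s\big)-e^{-s/2}-o(1),\\
R(T^*)&\le\P\big(Y_{\max}\le2(1+\eta)t,\ \Sigma\le\Lambda+s\big)+e^{-s}+o(1).
\end{align*}
Replacing $2(1\pm\eta)t$ by $2t$ changes these probabilities by at most
\[
K\big(G(2(1-\eta)t)-G(2(1+\eta)t)\big)\le B\Delta(\eta)+o(1).
\]
Letting $\eta\downarrow0$ completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:chi}}
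\begin{proof}
\emph{Part (a).} We may assume that $2t/k\to x\in[0,D)$. Since $I(x)>0$, it suffices to show that $K^{-1}\log R(T^*)\to-I(x)$. Let $\psi(\lambda)=\log\E e^{-\lambda Y}$. We have $L\ge n^{-k}Z_S$, so \eqref{eq:risk} gives, for $\lambda\in[0,1]$,
\[
R(T^*)\le\E_SL^{-\lambda}\le\exp\big(\lambda kt+K\psi(\lambda)\big).
\]
Optimizing over $\lambda$ proves the upper bound.

For the lower bound, fix $b>0$ with $\P(|Y|\le b)>0$, and set $\psi_b(\lambda)=\log\E[e^{-\lambda Y}\1\{|Y|\le b\}]$. Let $\lambda$ minimize $\lambda x+\psi_b(\lambda)$ on $[0,1]$. Let $\P'$ be the law under which the $Y_e$ are i.i.d.\ with density $e^{-\lambda y-\psi_b(\lambda)}\1\{|y|\le b\}$ relative to the law of $Y$. Their mean is $\mu=-\psi_b'(\lambda)$. Optimality of $\lambda$ gives $\mu\le x$ if $\lambda=0$, $\mu=x$ if $0<\lambda<1$, and $\mu\ge x$ if $\lambda=1$. In each case
\[
(\mu-x)_+=\lambda(\mu-x).
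\]
Let $\mathcal A$ be the event that $|Y(U)-\binom{|U|}2\mu|\le k^{7/4}$ for all $U\subseteq[k]$. By Hoeffding's inequality, $\P'(\mathcal A^c)\le2^{k+1}e^{-k^{3/2}/b^2}\to0$. Hence
\[
\P(\mathcal A)\ge\E'\big[e^{\lambda\Sigma+K\psi_b(\lambda)}\1_{\mathcal A}\big]\ge\exp\big(K(\lambda\mu+\psi_b(\lambda)-o(1))\big).
\]
For $j\le k$ we have $\binom j2\mu-jt\le K(\mu-2t/(k-1))_+$. So on $\mathcal A$, \eqref{eq:w} gives $\log(2+W)\le K((\mu-x)_++o(1))$. Lemma \ref{lem:lower}(a) now yields
\[
\liminf K^{-1}\log R(T^*)\ge\lambda\mu+\psi_b(\lambda)-(\mu-x)_+=\lambda x+\psi_b(\lambda).
\]
As $b\to\infty$, $\psi_b\to\psi$ uniformly on $[0,1]$, because $e^{-\lambda Y}\le1+e^{-Y}$. The right side therefore tends to $-I(x)$.

\medskip\noindent\emph{Part (b).} Let $N=\binom n2$. We show that $L-1$ is close to
\[
L_1=\frac KN\sum_{e\in E([n])}\big(e^{\ell(X_e)}-1\big),
\]
which under $\P_0$ has mean zero and variance $\sigma^2=K^2\chi^2/N\to0$.

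Let $W'$ and $W'_S$ be the parts of $W$ and $W_S$ with $|U|\ge3$, and let $\delta=\E[W'\wedge1]$. Put $\phi(\lambda)=\log\E e^{\lambda Y}$, which is finite on $[-1,1]$ and has $\phi'(0)=D$. For any $\lambda_j\in(0,1]$,
\[
\delta\le\sum_{j=3}^kk^j\,\E\big[1\wedge w_je^{Y([j])}\big]\le\sum_{j=3}^kk^j(k/n)^{\lambda_jj}\exp\Big(\binom j2\phi(\lambda_j)\Big).
\]
For $j\le\sqrt t$ take $\lambda_j=1$, so that the $j$th term is at most $(n^{-1+o(1)})^j$. For $j>\sqrt t$ take a fixed $\lambda_j=\lambda$ with $\phi(\lambda)\le(1+\epsilon/2)\lambda D$. Since $kD\le(2-\epsilon)t$, the $j$th term is then at most $(k^2n^{-\lambda\epsilon^2/4})^j$. It follows that
\[
\delta\le n^{-3+o(1)}=o(\sigma^2).
\]

Let $L'=\binom nk^{-1}\sum_SZ_S\1\{W_S'\le1\}$. Then $L'\le L$ and $\E_0(L-L')=\P(W'>1)\le\delta$. By \eqref{eq:cond} and $w_2\le K/N$,
\[
\E_0[L'^2]\le\E_0[L'L]=\E\Big[\1\{W'\le1\}\sum_{U\subseteq[k]}w_{|U|}e^{Y(U)}\Big]\le1+Kw_2\chi^2+\delta\le1+\sigma^2+\delta .
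\]
Thus $\E_0(L'-1)^2\le\sigma^2+3\delta$. Under $\P_S$, the terms of $L_1$ outside $E(S)$ are centered and independent of $W'_S$. By symmetry among the edges of $E(S)$,
\[
\E_0[(L'-1)L_1]=\frac{K^2}N\,\E\big[\1\{W'\le1\}(e^{Y_{12}}-1)\big]=(1+o(1))\sigma^2 .
\]
The last step uses $\P(W'\le1)\to1$ and the integrability of $e^Y$. Expanding the square gives $\E_0(L'-1-L_1)^2=o(\sigma^2)$, and hence $\E_0|L-1-L_1|=o(\sigma)$.

By the central limit theorem, $L_1/\sigma$ is asymptotically standard normal. It is also bounded in $L^2$, so $\E_0|L_1|\sim\sigma\sqrt{2/\pi}$. Finally, \eqref{eq:risk} gives
\[
1-R(T^*)=\tfrac12\E_0|L-1|\sim\frac{\sigma}{\sqrt{2\pi}}\sim\frac Kn\sqrt{\frac{\chi^2}{\pi}} .
\]

\medskip\noindent\emph{Part (c).} Markov's inequality gives $G(u)\le(1+\chi^2)e^{-u}$. The claim is therefore the case $a=0$, $V_n\to V\in(0,\infty)$ of Corollary \ref{cor:power}(a), whose proof below does not use the present theorem.
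\end{proof}

\subsection{Proof of Theorem \ref{thm:all}}
\begin{proof}
\emph{Part (a).} If $M\le\log(n/k^2)-s$, then \eqref{eq:w} gives $W\le\sum_{j\ge2}e^{-sj}/j!\le e^{-2s}$. The lower bound follows from Lemma \ref{lem:lower}(b). For the upper bound, reject when $Z_U>(ne^s)^{|U|}$ for some $U\subseteq[n]$ with $2\le|U|\le k$. The type I error is at most $\sum_{j\ge2}e^{-sj}/j!\le e^{-s}$, and the type II error is at most $\P(M\le t+s)$.

\medskip\noindent\emph{Part (b).} Let $b=ct$ and suppose that $k=o(\kappa(b))$. Then $KG(b)\to0$ and $kD(b)=o(t)$. In particular $k=o(t)$, and $\theta\to0$ by \eqref{eq:v}. With probability tending to one, $Y_{\max}\le b$ and the conclusion of Lemma \ref{lem:conc}(a) holds. On this event
\[
M\le kD(b)/2+b=(c+o(1))t .
\]
Part (a) with $s=\sqrt t$ gives $R(T^*)\to1$.

If $k/\kappa(Ct)\to\infty$, we may assume that $KG(Ct)\to\infty$ or that $kD(Ct)/t\to\infty$. In the first case, apply Lemma \ref{lem:upper}(a) with $u=Ct$ and $s=\infty$. In the second, \eqref{eq:Db} and the monotonicity of $G$ give $D(Ct)\le C(D(t)+1)=O(D(t))$, so Lemma \ref{lem:upper}(b) applies.
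\end{proof}

\subsection{Proof of Theorem \ref{thm:iff}}
\begin{proof}
Suppose first that $u^2G(u)\to0$. Then $D<\infty$, and \eqref{eq:C} holds because $H(u)\sim u^{-2}$. If $k\ge(2+\epsilon)t/D$, then $R(T^*)\to0$ by Lemma \ref{lem:upper}(b). If $k\le(2-\epsilon)t/D$, then $\P(Y_{\max}>2t)\le KG(2t)\to0$ and $\Lambda\sim kt$. Moreover $\P(\Sigma\le(1-\epsilon/4)kt)\to1$. This is clear for bounded $k$, and follows from the law of large numbers when $k\to\infty$. Thus $F_n(-s)\to1$ for every $s$, and Proposition \ref{prop:main} gives $R(T^*)\to1$.

Conversely, suppose that $f(u)=u^2G(u)$ does not tend to zero. There are a sequence $u_i\to\infty$ and a constant $A$ such that
\begin{equation}\label{eq:record}
\inf_if(u_i)>0\qquad\text{and}\qquad f(u)\le Af(u_i)\quad\text{for }0<u\le u_i .
\end{equation}
Indeed, if $f$ is bounded, any sequence with the first property has the second. If $f$ is unbounded, choose $u_i\in(0,i]$ with $f(u_i)\ge\frac12\sup_{(0,i]}f$. Then $f(u_i)\to\infty$, and $f(u)\le u^2$ forces $u_i\to\infty$.

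Let $g_i=G(u_i)\to0$ and $n_i=\lceil e^{u_i/3}\rceil$, and put $b_i=\frac12\log n_i\sim u_i/6$. By \eqref{eq:record} and \eqref{eq:Db},
\[
G(b_i)=O(g_i),\qquad D(b_i)\le\int_0^\infty\min\Big(1,\frac{Au_i^2g_i}{u^2}\Big)du=2u_i\sqrt{Ag_i}.
\]
Hence $\kappa(b_i)$ is at least a constant multiple of $g_i^{-1/2}$. By Theorem \ref{thm:all}(b), along the sequence $n_i$,
\begin{equation}\label{eq:coarse1}
R(T^*)\to1\qquad\text{whenever }k=o(g_i^{-1/2}).
\end{equation}
On the other hand, fix $x>0$ and take $k=\lceil xg_i^{-1/2}\rceil$. This is $O(u_i)$, and so it is at most $n_i$ for large $i$. Lemma \ref{lem:upper}(a) with $u=u_i$ and $s=\infty$ gives
\begin{equation}\label{eq:coarse2}
R(T^*)\le n_i^2e^{-u_i}+(1-g_i)^K\to e^{-x^2/2}<1 .
\end{equation}
Suppose that $k_n^*$ is a sharp threshold. By \eqref{eq:coarse2}, $k^*_{n_i}/2<\lceil xg_i^{-1/2}\rceil$ for all large $i$. Since $x$ is arbitrary, $k^*_{n_i}=o(g_i^{-1/2})$. Then \eqref{eq:coarse1} shows that the risk tends to $1$ at $k=\lceil2k^*_{n_i}\rceil$, a contradiction.
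\end{proof}

\subsection{Proof of Theorem \ref{thm:risk}}
\begin{proof}
For fixed $s>0$,
\[
F_n(s)-F_n(-s)\le\P(|\Sigma-\Lambda|\le s)\to0 .
\]
For bounded $k$ this holds because $\Lambda\to\infty$, and for $k\to\infty$ it follows from \eqref{eq:KR}. Proposition \ref{prop:main} then gives $\limsup|R(T^*)-F_n(0)|\le e^{-s/2}$. Let $s\to\infty$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:power}}
\begin{proof}
Condition \eqref{eq:C} holds in both parts, so by Theorem \ref{thm:risk} we need only evaluate $F_n(0)$.

\medskip\noindent\emph{Part (a).} Here $D<\infty$, $V_n=O(\log t)$, and $V_n\to\Var Y\in(0,\infty]$. Moreover,
\begin{equation}\label{eq:either}
a=0\qquad\text{or}\qquad V_n\to\infty .
\end{equation}
Assume that $kD/(2t)\to\gamma\in[0,\infty]$. If $\gamma>1$, both sides of the claimed formula tend to $0$, the left side by Lemma \ref{lem:upper}(b). If $\gamma\le1$, then
\[
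\P(Y_{\max}\le2t)=(1-G(2t))^K=\exp\big(-ak^2/(8t^2)\big)+o(1).
\]
When $\gamma<1$, the factor $\Phi(\cdot)$ tends to $1$, and so does $\P(\Sigma\le\Lambda)$, as in the proof of Theorem \ref{thm:iff}.

It remains to treat $\gamma=1$. Given $Y_{\max}\le2t$, the $Y_e$ are i.i.d.\ with variance $V_n$ and mean $D_n=\E[Y\mid Y\le2t]$. We have
\[
\E\big[Y\1\{Y>2t\}\big]=2tG(2t)+\int_{2t}^\infty G(u)\,du=\frac{a+o(1)}t .
\]
So $D-D_n=(a+o(1))/t$, and $K(D-D_n)=o(\sqrt{KV_n})$ by \eqref{eq:either}. For each $\delta>0$, using $\E Y_-^2<\infty$ and \eqref{eq:either} again,
\[
\E\big[Y^2\1\{|Y|>\delta k\sqrt{V_n},\ Y\le2t\}\big]\le o(1)+4t^2G\big(\delta k\sqrt{V_n}\big)\to0 .
\]
Since $D_n$ is bounded, this verifies Lindeberg's condition. Therefore
\[
\P(\Sigma\le\Lambda\mid Y_{\max}\le2t)=\Phi\Big(\frac{\Lambda-KD}{\sqrt{KV_n}}\Big)+o(1).
\]
Stirling's formula gives $\Lambda=k\log(en/k)+O(\log k)$, and $k\sim2t/D$ gives $\log(en/k)=D(\omega_n-1)/2+o(1)$. Thus
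\[
\Lambda-KD=k\big(D(\omega_n-k)/2+o(1)\big).
\]
Dividing by $\sqrt{KV_n}\sim k\sqrt{V_n/2}$ proves (a).

\medskip\noindent\emph{Part (b).} For any $u\sim2t$ and all $k$,
\begin{equation}\label{eq:max}
\P(Y_{\max}\le u)=(1-G(u))^K=\exp\big(-\tfrac a2k^2(2t)^{-\alpha}\big)+o(1).
\end{equation}
It suffices to show that $\P(Y_{\max}\le2t,\ \Sigma>\Lambda)\to0$. This follows from \eqref{eq:max} if $k^2t^{-\alpha}\to\infty$. If $k=O(t^{\alpha/2})$, Markov's inequality for $\sum_e(Y_e\wedge2t)_+$ bounds the probability by
\[
\frac K\Lambda\int_0^{2t}G(u)\,du=O\big(t^{\alpha/2-1}(t^{1-\alpha}+\log t)\big)\to0 .
\]
The test in the statement has type I error at most $e^{-\sqrt t}$. Its type II error is at most the probability \eqref{eq:max} with $u=2t+\sqrt t$.
\end{proof}

\section{Conclusions and future work}\label{sec:conc}
For fixed distributions $Q\ll P$, the weighted hidden clique problem has a sharp threshold exactly when the log-likelihood ratio has upper tail $o(u^{-2})$ under $Q$. The threshold is then $2\log n/D$, and the variance of the log-likelihood ratio, truncated if necessary, sets the width of the window. For heavier tails, single edges make the transition coarse, at least along a subsequence of $n$. The following questions remain open.
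\begin{enumerate}
\item Without \eqref{eq:C}, we have the bounds of Theorem \ref{thm:all} but no exact limit. What is the limiting risk when $G$ has large, widely spaced jumps?
\item Theorem \ref{thm:all}(a) remains valid when $P$ and $Q$ depend on $n$, but our limit theorems assume that they are fixed. Which sequences of pairs have a sharp threshold?
\item Our tests use $dQ/dP$. For which classes of pairs can the risk in Theorem \ref{thm:chi}(c) be attained without knowing the distributions?
\end{enumerate}

\appendix
\section{Appendix}

\subsection{Risk and likelihood ratio}
The optimal test rejects when $L>1$, and $\E_0L=1$. Hence
\begin{equation}\label{eq:risk}
R(T^*)=\E_0[1\wedge L]=\E_1[1\wedge L^{-1}]=1-\tfrac12\E_0|L-1| .
\end{equation}

\subsection{Moments of the log-likelihood ratio}
The variable $Y$ is finite almost surely, and $\E e^{-Y}=P(dQ/dP>0)\le1$. So $\P(Y<-u)\le e^{-u}$, which gives $\E Y_-\le1$ and $\E Y_-^2\le2$. For $b>0$ it follows that
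\begin{equation}\label{eq:Db}
D(b)\le\E(Y\wedge b)_+=\int_0^bG(u)\,du\le D(b)+1 .
\end{equation}
As $b\to\infty$, we have $D(b)=o(b)$ and $D(b)\uparrow D$, where $D>0$ because $P\ne Q$. For $0<b'\le b$, we have the pointwise bounds
\[
(Y\wedge b)^2\le Y_-^2+b(Y\wedge b)_+,\qquad (Y\wedge b)^2\le Y_-^2+b'(Y\wedge b')_++b^2\1\{Y>b'\}.
\]
Taking expectations, $v(b)=3+\E(Y\wedge b)^2$ satisfies
\begin{equation}\label{eq:v}
v(b)\le5+b(D(b)+1),\qquad v(b)\le5+b'(D(b')+1)+b^2G(b').
\end{equation}
Finally, $-\lambda^{-1}\log\E e^{-\lambda Y}\ge\E[(1-e^{-\lambda Y})/\lambda]$, and the right side increases to $D$ as $\lambda\downarrow0$. This shows that $I(x)>0$ for $x<D$.

\subsection{Inequalities for independent sums}
Let $\zeta_1,\dots,\zeta_m$ be independent, with $\zeta_i\le b$ for some $b>0$ and $\sum_i\E\zeta_i^2\le\nu$. Put $h(u)=(1+u)\log(1+u)-u$. Bennett's inequality \cite[Theorem 2.9]{BLM}, together with $h(u)\ge u\log(u/e)$, gives for $x>0$
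\begin{equation}\label{eq:bennett}
\P\Big(\sum_i(\zeta_i-\E\zeta_i)\ge x\Big)\le\exp\Big(-\frac{\nu}{b^2}\,h\Big(\frac{bx}\nu\Big)\Big)\le\Big(\frac{e\nu}{bx}\Big)^{x/b}.
\end{equation}
Now let $\zeta_1,\zeta_2,\dots$ be i.i.d.\ with an arbitrary nondegenerate law, and fix $s>0$. The Kolmogorov--Rogozin inequality \cite[Chapter 2]{petrov} gives
\begin{equation}\label{eq:KR}
\sup_{x\in\R}\P\big(|\zeta_1+\dots+\zeta_m-x|\le s\big)=O(m^{-1/2}).
\end{equation}

\begin{thebibliography}{99}
\bibitem{ACV} E. Arias-Castro and N. Verzelen. Community detection in dense random networks. \emph{Ann. Statist.}, 42:940--969, 2014.
\bibitem{BCHV} K. Bogerd, R. M. Castro, R. van der Hofstad, and N. Verzelen. Detecting a planted community in an inhomogeneous random graph. \emph{Bernoulli}, 27, 2021. arXiv:1909.03217.
\bibitem{BE} B. Bollob\'as and P. Erd\H{o}s. Cliques in random graphs. \emph{Math. Proc. Cambridge Philos. Soc.}, 80:419--427, 1976.
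\bibitem{BLM} S. Boucheron, G. Lugosi, and P. Massart. \emph{Concentration Inequalities: A Nonasymptotic Theory of Independence}. Oxford University Press, 2013.
\bibitem{BBH} M. Brennan, G. Bresler, and W. Huleihel. Universality of computational lower bounds for submatrix detection. In \emph{Conference on Learning Theory}, 2019. arXiv:1902.06916.
\bibitem{BI} C. Butucea and Y. I. Ingster. Detection of a sparse submatrix of a high-dimensional noisy matrix. \emph{Bernoulli}, 19:2652--2688, 2013.
\bibitem{source} U. Chatterjee, K. Huang, R. Karmakar, B. R. Vinay Kumar, G. Lugosi, N. Malhotra, A. Mandal, and M. A. Tarafdar. Detecting weighted hidden cliques. arXiv:2506.21543, 2025.
\bibitem{friedgut} E. Friedgut. Sharp thresholds of graph properties, and the $k$-SAT problem (with an appendix by J. Bourgain). \emph{J. Amer. Math. Soc.}, 12:1017--1054, 1999.
\bibitem{GM} S. Goswami and R. Mukherjee. Sharp minimax risks and phase transitions in sparse submatrix detection. arXiv:2605.31583, 2026.
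\bibitem{HWX} B. Hajek, Y. Wu, and J. Xu. Information limits for recovering a hidden community. \emph{IEEE Trans. Inform. Theory}, 63:4729--4745, 2017.
\bibitem{HL} Z. Hou and J. Liu. Recovery thresholds for hidden weighted sparse graphs. arXiv:2606.14335, 2026.
\bibitem{jerrum} M. Jerrum. Large cliques elude the Metropolis process. \emph{Random Structures Algorithms}, 3:347--359, 1992.
\bibitem{kucera} L. Ku\v{c}era. Expected complexity of graph partitioning problems. \emph{Discrete Appl. Math.}, 57:193--212, 1995.
\bibitem{MNSSZ} E. Mossel, J. Niles-Weed, Y. Sohn, N. Sun, and I. Zadik. Sharp thresholds in inference of planted subgraphs. In \emph{Conference on Learning Theory}, 2023.
\bibitem{NR} A. Nagda and P. Raghavendra. On optimal distinguishers for planted clique. arXiv:2505.01990, 2025.
\bibitem{petrov} V. V. Petrov. \emph{Limit Theorems of Probability Theory}. Oxford University Press, 1995.
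\bibitem{strassen} V. Strassen. Asymptotische Absch\"atzungen in Shannons Informationstheorie. In \emph{Transactions of the Third Prague Conference on Information Theory}, pages 689--723, 1962.
\bibitem{VAC} N. Verzelen and E. Arias-Castro. Community detection in sparse random networks. \emph{Ann. Appl. Probab.}, 25:3465--3510, 2015.
\end{thebibliography}

\end{document}
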